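# Tight Bounds on Rider Cost in Truthful, Individually Rational and Budget Balanced Autonomous Ridesharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing benefits riders only if their payments do not absorb the savings. Iwase, Stein and Gerding (2021) gave a truthful, individually rational and budget balanced mechanism, and observed that it overcharges. We determine how far this can be repaired in their model with autonomous vehicles. With $N$ riders, the best worst-case ratio of the riders' total cost, payments included, to the optimal social cost is exactly $N$. When the optimum is at most a fraction $\delta$ of the total taxi fare, the best guarantee is a fraction $\Theta(\sqrt\delta)$. Both lower bounds allow randomization and arbitrary rebates. For lotteries over deterministic mechanisms without rebates, the fraction is $\sqrt{2\delta}\pm O(\delta)$. The lower bounds use instances where fuel is very cheap relative to taxis. The matching mechanisms use exact optimization. Those for the square-root bounds are tuned to $\delta$, and either randomize or pay a taxi rider.

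## 1 Introduction

A shared fleet can carry riders for a small fraction of what taxis would cost. To schedule it well, the operator must learn who is in a hurry, and payments make such reports credible. The riders bear these payments, so an efficient service may still be expensive for them.

Two lines of work bear on this issue. The first designs ridesharing mechanisms [Kleiner et al., 2011; Zhao et al., 2014]. In a general model with private values of time, Iwase et al. [2021] propose a greedy mechanism, GARS-NIR, to obtain dominant-strategy incentive compatibility (DSIC), individual rationality (IR) and weak budget balance (BB). They prefer the *BB coverage*, which is revenue divided by fuel cost, to be close to 1, but find that riders overpay in larger experiments. They leave performance bounds open.

The second line treats payments as a loss. Work on money burning maximizes value minus payments [Hartline and Roughgarden, 2008; Fotakis et al., 2016; Ezra et al., 2024; Cai et al., 2026]. Its guarantees are constant or inverse-logarithmic fractions of a surplus benchmark, which do not make the riders' cost a vanishing fraction of the taxi fare. Redistribution instead returns payments as rebates. When $N-1$ identical units are allocated efficiently among $N$ agents, no positive share of the Vickrey–Clarke–Groves (VCG) revenue can be returned in the worst case [Guo and Conitzer, 2009; Moulin, 2009]. This is the closest precedent for our first lower bound. However, inefficient allocation can help [Guo and Conitzer, 2014; de Clippel et al., 2014], so a general bound must cover every allocation rule. Nath and Sandholm [2019] give tight additive bounds for neutral deterministic mechanisms in general domains. Their randomized lower bounds concern special classes of mechanisms or two agents.

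These results do not say how much of the saving riders can keep. For autonomous vehicles, we contribute the following.

- We show that no DSIC, IR and BB mechanism keeps the riders' cost below $N$ times the optimum in the worst case, even with randomization and rebates. If its BB coverage is bounded, the same lower bound holds for its *social* cost.
- We construct networks, using vehicle switching and capacity $N$, on which the optimum is at most a fraction $\delta$ of the taxi fare but every such mechanism sometimes costs the riders a fraction $\Omega(\sqrt\delta)$.
- We give a deterministic mechanism with ratio $N$ and, for a given $\delta$, a randomized mechanism with fraction $\sqrt{2\delta}+O(\delta)$. The constant $\sqrt2$ is optimal among lotteries over deterministic mechanisms without rebates.

Our lower bounds hold regardless of running time, but let the ratio of taxi price to fuel price grow with $N$ or $1/\delta$. Some such growth is necessary (Section 4.2). Our mechanisms, like VCG, optimize exactly and are not claimed to run in polynomial time.

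Section 2 sets up the model. Section 3 presents the lower bounds, Section 4 the mechanisms and Section 5 the remaining questions. The appendix contains all proofs not given in the text.

## 2 The Model

We recall the model of Iwase et al. [2021], give an example and then define our objective.

### 2.1 The Ridesharing Problem

The road network is a directed graph whose edges take one time step to traverse. Each rider $i\in\mathcal N=\{1,\dots,N\}$ must travel from her origin to her destination by a horizon $T$. Her shortest path has length $T_i^0\in[1,T]$. Vehicles have given initial locations, capacity $w$ and fuel cost $\beta>0$ per edge. They are autonomous, so they may drive empty. Riders and vehicles may wait, and riders may switch vehicles.

A rider can instead make her whole trip by taxi. This takes time $T_i^0$ and costs the *fare* $F_i=(\alpha+\beta)T_i^0$, where $\alpha\ge0$. Let $F=\sum_iF_i$. The only private information is each rider's value of time $\gamma_i\in[0,\gamma_{\max}]$. Our results hold for every $\gamma_{\max}>0$.

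An allocation $\pi$ serves a set $S(\pi)$ by ridesharing at fuel cost $c_F(\pi)$, and sends the others by taxi. The *delay* $d_i(\pi)\ge0$ is rider $i$'s arrival time minus $T_i^0$. Her cost $c_i(\pi)$ is $\gamma_i(T_i^0+d_i(\pi))$, plus $F_i$ if she takes a taxi. Write

$$G=\sum_i\gamma_iT_i^0,\qquad W(\pi)=\sum_i\gamma_id_i(\pi),\qquad X(A)=\sum_{i\notin A}F_i .$$

The *social cost* is $G+W(\pi)+X(S(\pi))+c_F(\pi)$, and $\mathrm{OPT}$ is its minimum. Since vehicles are autonomous, any served rider can be moved to a taxi without changing the fuel cost or the other delays.

As an example, a *road instance* is a one-way road of $L+1$ edges, with $T=L+1$, $w=1$, $\beta=1/L^2$ and $\alpha+\beta=M\ge1$. Every rider wants to cross the last edge. There are $n$ vehicles at the riders' origin and $N-n$ at the start of the road. Hence at most $n$ served riders have delay below $L$, and no delay exceeds $L$.

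On this instance we use rescaled types $z_i=\gamma_iL\in[0,M]$, which are available once $L\ge M/\gamma_{\max}$. For these types, every allocation satisfies

$$G+c_F\le\eta:=NM/L+N(L+1)/L^2,$$

and $\eta\to0$ as $L\to\infty$.

### 2.2 Mechanism Design Formulation

A mechanism maps reported types, measurably, to an allocation and payments $x_i$. It is DSIC if truthful reporting always minimizes $c_i+x_i$. It is IR if $c_i+x_i\le F_i+\gamma_iT_i^0$, and BB if $\sum_ix_i\ge c_F$. We study the *rider cost*

$$\mathrm{RC}=\mathbb E\sum_i(c_i+x_i),$$

where the expectation is over the mechanism's coins. This equals the expected social cost plus the expected overpayment $\sum_ix_i-c_F$.

We distinguish two classes of mechanisms.

- An **admissible** mechanism satisfies DSIC, IR and BB in expectation over its coins. Payments may be negative, and even taxi riders may receive money.
- A **rebate-free** mechanism is a lottery, independent of the reports, over deterministic DSIC, IR and BB mechanisms with all $x_i\ge0$.

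Rebate-free mechanisms are admissible. So is every mechanism meeting the requirements of Iwase et al., who consider deterministic mechanisms in which taxi riders have $x_i=0$.

Let $U_i(\gamma)=\mathbb E[c_i+x_i]-\gamma_iT_i^0$, $U=\sum_iU_i$ and $\bar d_i=\mathbb E\,d_i$. Then $\mathrm{RC}=G+U\ge U$. The following facts are standard [Myerson, 1981].

**Lemma 1.** *In an admissible mechanism, $U_i$ is concave in $\gamma_i$, $\bar d_i$ is nonincreasing in $\gamma_i$, and*

$$U_i(\gamma_i',\gamma_{-i})\le U_i(\gamma)+(\gamma_i'-\gamma_i)\bar d_i(\gamma),\tag{1}$$

$$U_i(\gamma)=U_i(0,\gamma_{-i})+\int_0^{\gamma_i}\bar d_i(s,\gamma_{-i})\,ds,\tag{2}$$

$$U\ge\mathbb E[W+X(S)]\ge0,\qquad F_i-F\le U_i\le F_i.\tag{3}$$

## 3 Lower Bounds

We first examine GARS-NIR and then turn to arbitrary mechanisms.

**Proposition 1.** *For every $\delta>0$, there are an instance and a profile with $\mathrm{OPT}\le\delta F$ on which GARS-NIR has $\mathrm{RC}=F$.*

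*Proof.* GARS-NIR admits rider $i$ only if her delay on reporting zero is at most $(F_i-x_i^0)/\gamma_{\max}$, where $x_i^0\ge0$ is a base payment [Iwase et al., 2021, Lemma 4 and Algorithm 1]. Take a road instance with $N=M=1$, $n=0$ and $\gamma_1=0$. For large $L$ the rider is sent by taxi, although $\mathrm{OPT}\le\eta\le\delta$. ∎

### 3.1 A Factor of $N$ on a Single Road

Consider a road instance with $n=N-1$. The most patient rider should wait, and VCG charges each of the others about her waiting cost. The riders together then bear this cost $N$ times. In the worst case, no mechanism avoids this.

**Theorem 1.** *Let $N\ge2$, $1\le\lambda<N$ and $\kappa\ge1$. There is a road instance with $N$ riders on which every admissible mechanism has the following properties.*

*(a) At some profile, $\mathrm{RC}>\lambda\,\mathrm{OPT}$.*

*(b) If expected revenue is at most $\kappa$ times expected fuel cost at every profile, then expected social cost exceeds $\lambda\,\mathrm{OPT}$ at some profile.*

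The reason is that $\mathrm{OPT}$ nearly vanishes whenever one rider has type zero. An alternating sum, as in Walker [1980], then shows that the total rebate nearly vanishes at *every* profile. The exponential distribution of Hartline and Roughgarden [2008] completes the argument.

### 3.2 A Square-Root Bound with Rebates

Theorem 1 leaves open whether the loss can always be kept small next to the taxi fare. Our main construction limits this possibility.

**Theorem 2.** *Let $0<\delta<1$, $N\ge2$ and $\phi<(1-e^{-N^2\delta})/N$. There is an instance with $N$ riders, capacity $N$ and sufficiently large $\alpha/\beta$ on which every admissible mechanism has a profile with*

$$\mathrm{OPT}\le\delta F\qquad\text{and}\qquad\mathrm{RC}>\phi F.$$

*In particular, $N=\lceil\delta^{-1/2}\rceil$ permits $\phi=(1-1/e)(\sqrt\delta-\delta)$.*

In this instance, the riders share one vehicle to a hub and switch vehicles there. The choice of hub trades their delays against each other, subject to a lower bound on their product. The optimum is then governed by the *product* of the types.

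As in additive secret sharing, we distribute the logarithms of the types so that any $N-1$ of them reveal almost nothing about their sum. By (2), a rider's lump-sum rebate depends only on the other reports. It therefore cannot track the amount that she overpays.

### 3.3 A Sharp Bound without Rebates

Without rebates, a single road gives a larger constant.

**Theorem 3.** *For $0<\delta\le1/2$, there is a road instance on which every rebate-free mechanism has a profile with $\mathrm{OPT}\le\delta F$ and $\mathrm{RC}\ge(\sqrt{2\delta}-3\delta)F$.*

Here nearby seats are missing for about a fraction $\sqrt{2\delta}$ of the riders. Types are distributed so that finding the patient riders through prices costs as much as rationing the seats blindly.

## 4 Matching Mechanisms

We first modify VCG so that it recovers the fuel cost. We then lower its payments by sampling the riders.

### 4.1 A Cost-Recovering VCG Mechanism

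Write $y_+=\max(y,0)$, and define

$$\tau=\max\{F/2,\ \max_iF_i\},\qquad \Psi(\pi)=\big(\tau-X(S(\pi))\big)_+\Big(1-\frac{c_F(\pi)}{\tau}\Big)_+ .$$

For a set $A$ of eligible riders, let

$$V(A)=\max_{\pi:\,S(\pi)\subseteq A}\big[\Psi(\pi)-W(\pi)\big].$$

The *idle* allocation, in which everyone takes a taxi and no vehicle moves, has value zero. The mechanism $\mathcal M_A$ selects a maximizer $\pi$, choosing the idle allocation if $V(A)=0$. Taxi riders pay nothing, and a served rider pays

$$x_i=F_i-\gamma_id_i(\pi)-\big(V(A)-V(A\setminus i)\big).\tag{4}$$

Recovering costs through the marginals of a modified VCG objective is the idea behind the Potential Mechanism of Dobzinski and Ovadia [2017]. It also underlies the budget balanced VCG of Iwase et al. Our choice of $\Psi$ does this while losing at most one unit of value per unit of fuel.

**Lemma 2.** *For every $A$, the mechanism $\mathcal M_A$ is DSIC, IR and BB, and its payments are nonnegative. Each rider has $U_i=F_i-\big(V(A)-V(A\setminus i)\big)$.*

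Let $V_0(A)=(\tau-X(A))_+$, which is what $V(A)$ would be if all of $A$ could be served without fuel or delay. Put $\ell=V_0-V$.

**Lemma 3.** *For every $A$, we have $0\le\ell(A)\le\mathrm{OPT}-G$. Under $\mathcal M_A$,*

$$U=\Lambda(A)+\sum_{i\in A}\big(\ell(A)-\ell(A\setminus i)\big),\quad\text{where}\quad\Lambda(A)=F-\sum_{i\in A}\min\{F_i,V_0(A)\}.\tag{5}$$

Making everyone eligible matches Theorem 1(a).

**Theorem 4.** *The deterministic rebate-free mechanism $\mathcal M_{\mathcal N}$ always has $\mathrm{RC}\le N\cdot\mathrm{OPT}$. Its social cost is at most $2\,\mathrm{OPT}$.*

A constant approximation of the social cost is therefore possible. By Theorem 1(b), it requires unbounded BB coverage.

### 4.2 Sampled Ridesharing Mechanism

Call a rider *heavy* if $F_i>F/4$, and *light* otherwise. Given $a>0$, the sampled mechanism proceeds as follows.

1. Draw $t$ uniformly from $[0,a]$.
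2. Form $A_t$ from all heavy riders and, independently, each light rider with probability $e^{-t}$.
3. Run $\mathcal M_{A_t}$.

Payments are high when the last few riders impose a large cost on the rest. When the optimum is small, this can happen only for a narrow range of $t$. The price of sampling is the term $\Lambda$.

**Lemma 4.** *For every fixed $t\ge0$, we have $\mathbb E\,\Lambda(A_t)\le(t+12t^2)F$.*

Combining the lemmas gives the counterpart of Theorem 3.

**Theorem 5.** *The sampled mechanism is rebate-free. On every instance and profile,*

$$\mathrm{RC}\le(3+1/a)\,\mathrm{OPT}+(a/2+4a^2)F.$$

*With $a=\sqrt{2\delta}$, it has $\mathrm{RC}\le(\sqrt{2\delta}+11\delta)F$ whenever $\mathrm{OPT}\le\delta F$.*

For fixed prices and capacity, let $R=w(1+\alpha/\beta)$. Serving $S$ takes at least $\sum_{i\in S}T_i^0/w$ vehicle moves, so $\mathrm{OPT}\ge F/R$. Choosing $a=\sqrt{2/R}$ gives $\mathrm{RC}\le(\sqrt{2R}+11)\,\mathrm{OPT}$. This is why our lower bounds must let $R$ grow.

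Finally, rebates to taxi riders improve the constant. We use the classical device of giving the surplus to an excluded agent [Green and Laffont, 1979; Nath and Sandholm, 2019].

**Proposition 2.** *For $0<\delta<1$, there is a deterministic admissible mechanism, which may pay one taxi rider, with $\mathrm{RC}\le(\sqrt\delta+2\delta)F$ whenever $\mathrm{OPT}\le\delta F$.*

Table 1 collects the bounds.

| Class | Best bound on RC/OPT | Best bound on RC/$F$ when $\mathrm{OPT}\le\delta F$ |
|---|---|---|
| Admissible | $N$ | between $(1-1/e)(\sqrt\delta-\delta)$ and $\sqrt\delta+2\delta$ |
| Rebate-free | $N$ | between $\sqrt{2\delta}-3\delta$ and $\sqrt{2\delta}+11\delta$ |

*Table 1: Worst-case guarantees over all networks, prices and capacities. The last column also ranges over all $N$, and assumes $0<\delta\le1/2$.*

## 5 Conclusions

In the worst case, overcharging cannot be removed from truthful autonomous ridesharing without sacrificing efficiency. The optimal ratio for the riders' cost is $N$, and an optimum of $\delta F$ can force a rider cost of order $\sqrt\delta F$. Rebates change only the constant in the latter bound.

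We have not determined the exact constant with rebates, or the best ratio for fixed prices and capacity. It is also open whether a deterministic mechanism that never pays taxi riders can attain $O(\sqrt\delta)$.

## Ethical Impact

The bounds show that a large operator surplus need not indicate avoidable overcharging. The sampled mechanism denies some riders a shared trip by lottery. They are no worse off than without the service, but may regard this as unfair.

## Appendix: Complete Proofs

### Proof of Lemma 1

A rider of type $\gamma_i'$ may report $\gamma_i$, which gives (1). Thus $U_i$ is a minimum of affine functions of her type, with bounded supergradient $\bar d_i$. This gives concavity, monotonicity of $\bar d_i$ and (2).

Next, $U=\mathbb E[W+X(S)+\sum_ix_i]$, so BB gives the first part of (3). IR gives $U_i\le F_i$. Hence $U_i\ge-\sum_{j\ne i}U_j\ge F_i-F$. ∎

### Proof of Theorem 1

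Choose $M\ge1$ so large that

$$(1+1/M)\,\lambda/N<1-Ne^{-M}.\tag{6}$$

Take the road instance with $n=N-1$, so that $\mathrm{OPT}\le\min_iz_i+\eta$. Suppose that (a) or (b) fails. In the latter case, expected overpayment is at most $\kappa\eta$. In both cases, with $\eta_1=(\lambda+\kappa)\eta$,

$$U(z)\le\lambda\min_iz_i+\eta_1\qquad\text{for all }z\in[0,M]^N.\tag{7}$$

*The total rebate is small.* Put $y_i=\bar d_i/L\in[0,1]$. By (2), $U=h+\sum_iI_i$, where

$$h(z)=\sum_iU_i(0,z_{-i}),\qquad I_i(z)=\int_0^{z_i}y_i(s,z_{-i})\,ds.$$

Suppose $z$ has a zero coordinate. Then $0\le U(z)\le\eta_1$. If $z_i>0$, every profile $(s,z_{-i})$ also has a zero coordinate, so (3) and (7) give $s\,y_i(s,z_{-i})\le\eta_1$. If $z_i=0$, then $I_i(z)=0$. Therefore, for every $i$,

$$0\le I_i(z)\le\eta_2:=\int_0^M\min\{1,\eta_1/s\}\,ds,$$

and so $|h(z)|\le\eta_1+N\eta_2$.

Now let $z$ be arbitrary. For $Z\subseteq\mathcal N$, obtain $z^Z$ by setting the coordinates in $Z$ to zero. Each summand of $h$ ignores one coordinate, so $\sum_Z(-1)^{|Z|}h(z^Z)=0$. The preceding bound applies to every nonempty $Z$. Hence

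$$|h(z)|\le\eta_3:=2^N(\eta_1+N\eta_2).$$

*Averaging.* Let $z_i=\min\{M,\xi_i\}$, where the $\xi_i$ are independent exponential variables of mean 1. Then

$$\mathbb E[I_i\mid z_{-i}]=\int_0^Me^{-s}y_i(s,z_{-i})\,ds\ge\mathbb E[y_i\mid z_{-i}]-e^{-M}.$$

Let $r$ be the probability that someone takes a taxi. If nobody does, some rider has delay $L$, so $\mathbb E\sum_iy_i\ge1-r$. Also $\mathbb E\,U\ge Mr$ by (3). It follows that

$$(1+1/M)\,\mathbb E\,U\ge1-Ne^{-M}-\eta_3.$$

However, (7) gives $\mathbb E\,U\le\lambda/N+\eta_1$. The errors $\eta_1$ and $\eta_3$ do not depend on the mechanism and tend to zero as $L\to\infty$. For large $L$ this contradicts (6). ∎

### Proof of Theorem 2

*The network.* The parameters $Q$, $L$ and $\beta$ are fixed below. All riders start at a vertex $o$, which holds one vehicle. Rider $i$ has her own destination $D_i$, and there is an edge $o\to D_i$. Thus $T_i^0=1$. Set $w=N$, $T=L+1$ and $\alpha+\beta=1/N$, so that $F=1$.

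For every $p\in\{1,\dots,L\}^N$ with $\prod_ip_i\ge Q^N$, add a hub $H_p$ holding $N$ vehicles and an edge $o\to H_p$. For each $i$, add a separate one-way road of $p_i$ edges from $H_p$ to $D_i$.

No edge enters $o$, and none leaves a destination. If nobody takes a taxi, all riders must therefore leave $o$ together for a single hub $H_p$, and then $d_i\ge p_i$. The inequality of arithmetic and geometric means gives

$$W\ge NQ\Big(\prod_i\gamma_i\Big)^{1/N}\qquad\text{whenever nobody takes a taxi.}\tag{8}$$

Conversely, switching vehicles at $H_p$ achieves delays exactly $p$, with fuel cost at most $\beta(1+NL)$.

*The parameters.* Choose $g\in(0,\delta)$ with $e^{-N^2g}<1-N\phi$. For $\theta\in(0,1)$ and integers $j\ge0$, put

$$g_j=g\,\theta^{j/N},\qquad b_j=N(1-\theta)g_j.$$

As $\theta\to1$, we have $\max_jb_j\to0$ and $\sum_jb_j=Ng(1-\theta)/(1-\theta^{1/N})\to N^2g$. Hence $\prod_j(1+b_j)^{-1}\to e^{-N^2g}$. We can therefore fix $\theta$, then an integer $J$, and then an integer $m$, such that

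$$\prod_{j=0}^{J-1}(1+b_j)^{-1}+\frac{JN^2}{m}<1-N\phi.\tag{9}$$

Define a distribution $\mu_j$ on $\mathbb Z^N$ by drawing $k_1,\dots,k_{N-1}$ independently and uniformly from $\{1,\dots,m\}$, and choosing $k_N$ so that $\sum_ik_i=j$. Identify $k$ with the type profile

$$\gamma_i=\frac{g\,\theta^{k_i}}{NQ}.$$

We use only the finitely many vectors in the supports of $\mu_0,\dots,\mu_J$ and their shifts by a unit vector $\mathbf e_i$. Make the remaining choices in this order:

1. Take $Q$ so large that all these profiles have $\gamma_i\le\gamma_{\max}$ and $2\sum_i\gamma_i\le(\delta-g)/2$.
2. Take $L\ge\lceil Q\theta^{-k_i}\rceil$ for all these vectors and all $i$.
3. Take $\beta\in(0,1/N]$ with $\beta(1+NL)\le(\delta-g)/2$.

*The optimum.* For $k$ in the support of $\mu_0$, the vector $p_i=\lceil Q\theta^{-k_i}\rceil$ has product at least $Q^N$, so it indexes a hub. Thus

$$\mathrm{OPT}\le\sum_i\gamma_i(1+p_i)+\beta(1+NL)\le g+2\sum_i\gamma_i+\beta(1+NL)\le\delta.$$

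*The mechanism.* Let $v_j=\mathbb E_{\mu_j}U$. By (3), someone takes a taxi with probability at most $Nv_j$ under $\mu_j$. Otherwise $W\ge g_j$ by (8). Hence

$$\mathbb E_{\mu_j}W\ge(1-Nv_j)g_j.$$

Applying (1) with $\gamma_i'=\theta\gamma_i$ gives

$$U_i(k)\ge U_i(k+\mathbf e_i)+(1-\theta)\gamma_i\bar d_i(k).$$

If $k\sim\mu_j$, then $k+\mathbf e_N$ has distribution $\mu_{j+1}$. For $i<N$, the distribution of $k+\mathbf e_i$ is that of $\mu_{j+1}$ with coordinate $i$ drawn from $\{2,\dots,m+1\}$ instead. Its total variation distance from $\mu_{j+1}$ is $1/m$.

By (3), $U_i$ lies in an interval of length 1. Taking expectations and summing over $i$ therefore yields, for $j<J$,

$$v_j\ge v_{j+1}+(1-\theta)g_j(1-Nv_j)-N/m.$$

With $s_j=1-Nv_j$, this reads $(1+b_j)s_j\le s_{j+1}+N^2/m$. Since $s_J\le1$, iteration bounds $s_0$ by the left side of (9). Thus $v_0>\phi$, and some profile in the support of $\mu_0$ has $\mathrm{RC}\ge U>\phi$.

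Finally, for $N=\lceil\delta^{-1/2}\rceil$,

$$\frac{1-e^{-N^2\delta}}N\ge\frac{(1-1/e)\sqrt\delta}{1+\sqrt\delta}>(1-1/e)(\sqrt\delta-\delta).\qquad∎$$

### Proof of Theorem 3

*The types.* Put $t=\sqrt{2\delta}$, $m=1/(1+t)$ and $\sigma=e^{-t}$. Let $\xi$ be exponential with mean $m$. Set $z=\xi$ if $\xi\le1-m$, and $z=1$ otherwise. Then $\Pr[z=1]=\sigma$ and $\mathbb E z=m(1-\sigma)+m\sigma=m$. Moreover,

$$\mathbb E\min\{z,s\}\ge m\Pr[z\le s]\qquad\text{for }0\le s\le1.\tag{10}$$

Indeed, equality holds for $s\le1-m$ and for $s=1$. In between, the left side increases and the right side is constant. We also have

$$\mathbb E[z\,\mathbf 1_{z<1}]=m-\sigma=m\int_0^tse^{-s}\,ds<\delta,$$

$$m(1-\sigma)>\frac{t-t^2/2}{1+t}\ge t-\frac32t^2=\sqrt{2\delta}-3\delta.\tag{11}$$

*The instance.* Fix $\varepsilon>0$ with $m-\sigma+2\varepsilon\le\delta$ and $\sigma+\varepsilon<1$. Take the road instance with $M=1$, $n=\lceil(\sigma+\varepsilon)N\rceil$ and $L$ so large that $\eta\le\varepsilon N$. Here $F=N$. Draw the $z_i$ as independent copies of $z$.

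Call a profile *good* if at most $n$ types equal 1 and the remaining types sum to at most $(m-\sigma+\varepsilon)N$. On a good profile, giving nearby vehicles to all riders of type 1 shows that $\mathrm{OPT}\le\delta F$. For large $N$, the law of large numbers makes the profile good with probability at least $1-\varepsilon$.

*The mechanism.* Call a rider *prompt* if she is served by ridesharing with delay below $L$. Fix the coins and $z_{-i}$, and let $u(s)$ be the value of $U_i$ at $z_i=s$. This function is concave and nondecreasing. Since payments are nonnegative, $u(0)\ge0$. We claim that

$$\mathbb E\,u(z_i)\ge m\Pr[i\text{ is not prompt}].$$

If $i$ takes a taxi at some type in $[0,1]$, then $u(1)\ge1$. Concavity gives $u(s)\ge s$ on $[0,1]$, so $\mathbb E\,u(z_i)\ge m$.

Otherwise she is always served. Her delay is nonincreasing, so the types at which she is not prompt form an initial segment of $[0,1]$. If it is empty, the claim is immediate. If its supremum is $s$, then (2) gives $u(z_i)\ge\min\{z_i,s\}$, and (10) proves the claim.

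At most $n$ riders are prompt, so summing and averaging gives $\mathbb E\,U\ge m(N-n)$. Since $0\le U\le N$, some good profile has $U\ge m(N-n)-\varepsilon N$. By (11), this exceeds $(\sqrt{2\delta}-3\delta)N$ when $\varepsilon$ is small and $N$ is large. ∎

### Proof of Lemma 2

*DSIC and IR.* The function $V$ is monotone in $A$, and $V(A\setminus i)$ does not depend on $i$'s report. Suppose her report leads to an allocation $\pi'$ that serves her. By (4), her saving over a taxi is

$$F_i-\gamma_id_i(\pi')-x_i=\Psi(\pi')-W(\pi')-V(A\setminus i),$$

where $W$ is evaluated at her true type. This is at most $V(A)-V(A\setminus i)$, with equality if she is truthful.

If she is not served, her saving is zero. If this happens under a truthful report, then $V(A)=V(A\setminus i)$. Truthful reporting therefore always gives the largest possible saving, namely $V(A)-V(A\setminus i)\ge0$.

*BB.* The idle allocation has no fuel cost and no payments. Otherwise $V(A)>0$, so the chosen allocation has $X(S)<\tau$ and $c_F<\tau$. Moving a served rider $i$ to a taxi lowers $\Psi$ by at most $F_i(1-c_F/\tau)$ and lowers $W$ by $\gamma_id_i$. Hence

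$$V(A\setminus i)\ge V(A)-F_i(1-c_F/\tau)+\gamma_id_i.$$

By (4), $x_i\ge F_ic_F/\tau\ge0$.

It remains to check that $\sum_{i\in S}F_i\ge\tau$. If $\tau=F/2$, this follows from $X(S)<\tau$. If $\tau=\max_iF_i$, then $X(S)<\tau$ forces a rider with the largest fare to be served. ∎

### Proof of Lemma 3

If $S(\pi)\subseteq A$, then $\Psi(\pi)\le V_0(A)$. Hence $\ell(A)\ge0$.

Let $\pi^*$ be socially optimal, and obtain $\pi$ by moving the riders outside $A$ to taxis. Then $X(S(\pi))\le X(A)+X(S(\pi^*))$ and $W(\pi)\le W(\pi^*)$, and the fuel cost is unchanged. The first factor of $\Psi$ is at most $\tau$, so

$$\Psi(\pi)\ge\big(\tau-X(S(\pi))\big)_+-c_F(\pi^*)\ge V_0(A)-X(S(\pi^*))-c_F(\pi^*).$$

Subtracting $W(\pi)$ gives $V(A)\ge V_0(A)-(\mathrm{OPT}-G)$.

For $i\in A$, we have $V_0(A)-V_0(A\setminus i)=\min\{F_i,V_0(A)\}$. Summing the formula of Lemma 2 over all riders gives (5). ∎

### Proof of Theorem 4

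Put $f=\mathrm{OPT}-G$. Since $V_0(\mathcal N)=\tau\ge F_i$ for all $i$, we have $\Lambda(\mathcal N)=0$. Lemma 3 gives $\mathrm{RC}\le G+Nf\le N\cdot\mathrm{OPT}$.

For the social cost, suppose first that $V(\mathcal N)=0$. Then $f\ge\ell(\mathcal N)=\tau\ge F/2$, and the idle allocation costs $G+F\le2\,\mathrm{OPT}$. Otherwise the chosen allocation has $X=X(S)<\tau$ and $c_F<\tau$. Thus $Xc_F/\tau\le\min\{X,c_F\}$, and

$$f\ge\ell(\mathcal N)=W+X+c_F-Xc_F/\tau\ge(W+X+c_F)/2.$$

The social cost is again at most $G+2f\le2\,\mathrm{OPT}$. ∎

### Proof of Lemma 4

Normalize $F=1$, and write $A=A_t$ and $X=X(A)$. Let $h$ be the total fare of the heavy riders, and let $b=\sum_i(4F_i-1)_+$. Then $1+b\le\max\{1,4h\}$, so $(1+b)(1-h)\le1$. Define

$$P(x)=\sum_{i\in A}\min\{F_i,(\tau-x)_+\},$$

so that $\Lambda(A)=1-P(X)$.

The convex function $x\mapsto(F_i+x-\tau)_+$ vanishes at $0$ and is at most $(F_i-1/4)_+$ at $1/4$. It is therefore at most $x(4F_i-1)_+$ on $[0,1/4]$. Consequently,

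$$P(x)\ge1-X-bx\qquad\text{for }0\le x\le1/4.$$

If $X>1/4$, then $\tau\ge1/2$ implies $(\tau-X)_+\ge(\tau-1/4)\big(1-4(X-1/4)\big)$. Since $P(1/4)\le1-X\le3/4$, this gives

$$P(X)\ge P(1/4)\big(1-4(X-1/4)\big)\ge P(1/4)-3(X-1/4).$$

Whether or not $X>1/4$, we obtain

$$\Lambda(A)\le(1+b)X+3(X-1/4)_+ .\tag{12}$$

All excluded riders are light, so $\sum_{j\notin A}F_j^2\le X/4$. Hence

$$(X-1/4)_+\le4X(X-1/4)_+\le4\sum_{\substack{j,j'\notin A\\ j\ne j'}}F_jF_{j'},$$

where the sum is over ordered pairs. Light riders are excluded independently, each with probability at most $t$. Thus $\mathbb EX\le(1-h)t$ and $\mathbb E(X-1/4)_+\le4t^2$. Substituting in (12) proves the lemma. ∎

### Proof of Theorem 5

The set $A_t$ is independent of the reports, so the mechanism is rebate-free by Lemma 2. Put $f=\mathrm{OPT}-G$. We bound the expectation of (5) in three parts.

First, averaging Lemma 4 over $t$ bounds the expectation of $\Lambda$ by $(a/2+4a^2)F$.

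Second, there are at most three heavy riders, and each contributes at most $f$ by Lemma 3.

Third, let $\psi(t)=\mathbb E\,\ell(A_t)$ for fixed $t$. This is multilinear in the inclusion probabilities $q_i=e^{-t}$ of the light riders, and $dq_i/dt=-q_i$. Differentiating, as in Russo [1981], gives

$$-\psi'(t)=\sum_{i\text{ light}}q_i\,\mathbb E\big[\ell(A_t\cup i)-\ell(A_t\setminus i)\big]=\mathbb E\sum_{\substack{i\in A_t\\ i\text{ light}}}\big(\ell(A_t)-\ell(A_t\setminus i)\big).$$

Averaged over $t$, the light riders therefore contribute $(\psi(0)-\psi(a))/a\le f/a$.

Adding the three parts and $G$ gives the first claim. Substituting $a=\sqrt{2\delta}$ and $\mathrm{OPT}\le\delta F$ gives the second. ∎

### Proof of Proposition 2

If $N\le\delta^{-1/2}$, run $\mathcal M_{\mathcal N}$. Theorem 4 gives $\mathrm{RC}\le N\delta F\le\sqrt\delta F$.

Otherwise, send a fixed rider $j$ with the smallest fare by taxi. Run the mechanism of Theorem 4 on the instance without $j$, and give her its revenue minus its fuel cost. Her report is ignored and her rebate is nonnegative, so the mechanism is admissible.

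There is no overpayment, so $\mathrm{RC}$ equals the social cost. The smaller instance has optimum at most $\mathrm{OPT}-\gamma_jT_j^0$. By Theorem 4,

$$\mathrm{RC}\le F_j+\gamma_jT_j^0+2(\mathrm{OPT}-\gamma_jT_j^0)\le F/N+2\,\mathrm{OPT}\le(\sqrt\delta+2\delta)F.\qquad∎$$
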